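# Safe Braking of the Stefan PDE System with a Voltage-Limited Actuator: Stopping Position and Number of Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how early the melting interface of the one-phase Stefan system can be stopped, without freezing the liquid, when the heat flux is the integral of a bounded voltage. We assume a positive initial flux, or a weaker recovery condition, and a convexity condition on the initial temperature that holds in every state safely reached from rest. We construct one input whose interface is never ahead of that of any other safe input. It applies full reverse voltage, then full forward voltage, and then holds the heated wall at the melting temperature. Its limit $s_{\rm b}$ is the smallest attainable setpoint. Under Zero-Order Hold (ZOH), the least number of updates that reaches $s_{\rm b}+\varepsilon$ has exact order $\varepsilon^{-2/5}$. For a fixed profile in a sufficiently long slab, $s_{\rm b}$ grows as the $5/4$ power of the initial flux, whereas every design that keeps the flux nonnegative needs a quadratic distance.

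## I. Introduction

Control Barrier Functions (CBFs) turn a state constraint into a condition on the input [1]. When the input is bounded, the central question is from which states the constraint can be maintained at all. For a vehicle, the answer is given by its braking distance. For general systems, a subset of these states is obtained by predicting the response to a chosen backup maneuver [2], [3].

Safety of the Stefan system means that the liquid stays at or above the melting temperature and that the interface does not pass its setpoint. The flux controller in [4] obtains the first property by keeping the boundary heat flux nonnegative. Koga and Krstic [5] added a voltage-driven integrator, made the flux a CBF, and pointed out the analogy with cruise control. They also imposed upper bounds on the flux and the temperature. Recent designs for higher-order interface dynamics [6], [7] likewise certify safety through the sign of the flux.

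Digital implementations began with sampled-data control [8] and event-triggered control [9]. Koga, Demir, and Krstic [10] designed an event-triggered law for the plant of [5], and proved safety, stability, and a minimum dwell-time. Their voltage is unrestricted. Moreover, a nonnegative flux is only sufficient for safety, since a warm liquid can be cooled for some time without freezing. This leads us to ask: *what is the braking distance of the interface for a given voltage range, and how many events does it take to approach it?*

The closest answer we know is the first-moment restriction on the setpoint in [4], which concerns direct actuation of the wall temperature without rate limits. Optimal inputs for Stefan problems have been computed numerically [11], in [12] by simulating along active constraints. A temperature obstacle at the wall, without actuator dynamics, was studied in [13]. To our knowledge, no exact answer has been given for a bounded voltage.

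Under Assumptions 1 and 2 below, the contributions of this paper are:

1. a maneuver that minimizes the interface position at all times simultaneously, which gives a necessary and sufficient condition on the setpoint (Theorem 1);
2. upper and lower bounds of the same order on the number of ZOH updates, the lower bound holding for every triggering mechanism (Theorem 2);
3. a $5/4$ power law, with an explicit constant, for large initial flux (Theorem 3).

We borrow the moment identity from [4] and the idea of a predictive trigger from [2], [3]. Our comparison of spatial primitives adapts the shifting comparison for the porous medium equation [14]. The main new ingredient is an invariant shape condition, which keeps the last phase of the maneuver within the voltage range.

## II. Stefan Model and Voltage Constraint

Consider the plant of [10], with temperature $T$, melting temperature $T_{\rm m}$, flux $q_{\rm c}$, and physical constants $\alpha,\beta,k$. Set $u=\beta(T-T_{\rm m})/\alpha$ and $q=\beta q_{\rm c}/(\alpha k)$. After multiplying time by $\alpha$ and the voltage by $\beta/(\alpha^2k)$, the plant reads

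$$u_t=u_{xx},\qquad 0<x<s(t),\tag{1}$$

$$-u_x(0,t)=q(t),\tag{2}$$

$$u(s(t),t)=0,\qquad \dot s(t)=-u_x(s(t),t),\tag{3}$$

$$\dot q(t)=U(t),\qquad -a\le U(t)\le b.\tag{4}$$

Here $a,b>0$ are the voltage limits, and an *input* is a measurable function $U$ obeying them. The initial state is $(u_0,s_0,q_0)$, and $y(t)=u(0,t)$ is the *wall temperature*.

An input is *safe* if the solution exists for all time with $u\ge0$. It *reaches* $s_{\rm r}$ if it is safe and $s\to s_{\rm r}$, $\|u\|_{L^2}\to0$, and $q\to0$ as $t\to\infty$. We pose the problem on the half-line. A safe interface is nondecreasing, so an input that reaches $s_{\rm r}$ has no overshoot and is valid in any slab of length $L>s_{\rm r}$.

We use the following classical facts [15, Ch. 8], [16], [17].

**Lemma 1.** *Let $u_0\in C^1([0,s_0])$ be nonnegative with $u_0(s_0)=0$, and let $q$ be locally Lipschitz. Then (1)–(3) has a unique classical solution on a maximal time interval, with the following properties.*

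- *On compact subintervals, $u_x$ is bounded and $s$ is $C^1$. The solution persists there, and $y$ varies continuously, under uniformly small changes of $q$.*
- *For $t>0$, $s$ is smooth and $u$ is smooth up to the interface.*
- *As long as $y\ge0$, and in particular as long as $q\ge0$, we have $u\ge0$ and $\dot s\ge0$, and the solution can be continued.*

*If $u_0(0)=0$ and (2) is replaced by $u(0,t)=0$, there is a unique global solution, with the same signs and regularity.*

A nonnegative profile that vanishes at the wall has nonnegative slope there. Hence, for $t>0$,

$$u(\cdot,t)\ge0\ \text{ and }\ y(t)=0\quad\Longrightarrow\quad q(t)\le0.\tag{5}$$

**Assumption 1.** $s_0>0$, $u_0\in C^2([0,s_0])$, $u_0\ge0$, $u_0(s_0)=0$, and

$$x^2u_0''-3xu_0'+3u_0\ge0.\tag{6}$$

The left side of (6) equals $x^5(x^{-1}\partial_x)^2(u_0/x)$. Thus (6) says that $u_0/x$ is a convex function of $x^2$. It holds for all convex nonincreasing profiles, including the linear profile simulated in [10]. By Lemma 3 below, it also holds in every state safely reached from rest.

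**Assumption 2.** At least one of $q_0$ and $u_0(0)$ is positive, and the input $U\equiv b$ gives $y(t)>0$ for all $t>0$.

By Lemma 1 and (5), Assumption 2 holds whenever $q_0>0$, and also when $q_0=0<u_0(0)$.

Let $e(x,t)=\int_x^{s(t)}(1+u(z,t))\,dz$ be the energy stored beyond $x$, extended by zero for $x\ge s(t)$. By (1) and (3), $e_t=e_{xx}$ in the liquid. The total energy and its first moment are

$$E=e(0,t)=s+\int_0^su\,dx,\qquad M=\int_0^\infty e\,dx=\frac{s^2}{2}+\int_0^sxu\,dx.$$

As in [4], they satisfy

$$\dot E=q,\qquad \dot M=y.\tag{7}$$

In these units, the first two CBFs of [10] are $s_{\rm r}-E$ and $q$.

If a safe flux vanishes from some time on, then $u$ decays exponentially, by comparison with a cosine mode on an interval longer than the final value of $E$. Such an input therefore reaches that value. Consequently, for $q_0\ge0$, the smallest setpoint that can be reached *while keeping $q\ge0$* is

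$$s_+=E(0)+\frac{q_0^2}{2a}.\tag{8}$$

Let $\Gamma(x,t)=(4\pi t)^{-1/2}\exp(-x^2/4t)$ and $\bar\Gamma(x,z,t)=\Gamma(x-z,t)+\Gamma(x+z,t)$. Green's identity gives

$$u(x,t)=2\int_0^t\Gamma(x,t-\tau)q(\tau)\,d\tau+\int_0^{s_0}\bar\Gamma(x,z,t)u_0(z)\,dz-\int_0^t\bar\Gamma(x,s(\tau),t-\tau)\dot s(\tau)\,d\tau.\tag{9}$$

For a safe solution and $t>0$, the last two terms are smooth near $x=0$. The time derivative of the first is $2q_0\Gamma+2\Gamma*U$, where $*$ denotes convolution in time. Hence $y$ is $C^1$ and $u_{xx}$ is continuous up to the wall for $t>0$, and $|u_{xx}|\le C/x$ near the origin. If $U$ is constant just before time $t$, then $u(\cdot,t)$ is smooth up to the wall and $u_{xxx}(0,t)=-U(t^-)$.

The next lemma compares two solutions of the nonlinear problem through linear kernels.

**Lemma 2.** *Let $u_1,u_2$ be nonnegative solutions with the same initial state. Set $d=e_1-e_2$, $D(t)=d(0,t)$, and $G(t)=d(s_0,t)$. Then*

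$$\min_{[0,t]}D\le d(x,t)\le\max_{[0,t]}D\qquad(x\ge0),\tag{10}$$

$$y_1-y_2=-d_x(0,\cdot)=K*\dot D+J*(D-G).\tag{11}$$

*The kernels depend only on $s_0$. With $\nu=\pi^2/(2s_0^2)$, they satisfy*

$$0<K\le Ct^{-1/2}e^{-\nu t},\qquad|\dot K|\le Ct^{-3/2}e^{-\nu t},\qquad0\le J\le Ce^{-\nu t}.\tag{12}$$

*Proof.* Fix $\bar t,\delta>0$ and let $\tilde d=d-\delta(x+t)$. Suppose that the maximum of $\tilde d$ on $[0,\infty)\times[0,\bar t]$ exceeds $\max_{[0,\bar t]}D\ge0$. It is then attained at a point with $t>0$ and $0<x<s_1(t)$.

If $x<s_2(t)$, then $\tilde d_t-\tilde d_{xx}=-\delta$, which is impossible at a maximum. If $x\ge s_2(t)$, the left $x$-derivative of $e_2$ is $-1$ or $0$. That of $\tilde d$ is then at most $-u_1-\delta<0$, which is also impossible. Letting $\delta\to0$ and exchanging the two solutions proves (10).

On $(0,s_0)$, the function $d$ solves the heat equation with zero initial data and boundary values $D,G$. Its Laplace transform gives (11) with

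$$\hat K(p)=\frac{\tanh(s_0\sqrt p/2)}{\sqrt p},\qquad\hat J(p)=\frac{\sqrt p}{\sinh(s_0\sqrt p)}=\frac1{s_0}\prod_{n\ge1}\Big(1+\frac{ps_0^2}{n^2\pi^2}\Big)^{-1}.$$

Thus $K(t)=\frac4{s_0}\sum_{n\ge1\text{ odd}}e^{-n^2\pi^2t/s_0^2}$, and $s_0J$ is the convolution of the exponential densities with rates $n^2\pi^2/s_0^2$. These expressions yield (12). ∎

## III. Braking Control Design

### A. Invariant Shape Condition

**Lemma 3.** *Under Assumption 1, along any safe solution, $u(x,t)/x$ is a convex nonincreasing function of $x^2$ for every $t$. The same holds for the problem with $u(0,t)=0$.*

*Proof.* Let $Z=x^2u_{xx}-3xu_x+3u$. Since $Z_x=x^2u_{xxx}-xu_{xx}$, we have

$$Z_t=Z_{xx}-\frac4xZ_x.$$

Initially, $Z\ge0$ by (6). At the wall, $Z$ is continuous and equals $3y\ge0$. The continuity follows from (9), or from odd reflection when $u(0,t)=0$. Differentiating $u(s(t),t)=0$ gives $u_{xx}=\dot s^2$ at the interface, so there

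$$Z=s^2\dot s^2+3s\dot s\ge0.$$

It remains to check that $Z$ is bounded near the corner $(s_0,0)$. The function $v(z,t)=u(s(t)-z,t)$ vanishes at $z=0$ and solves $v_t-v_{zz}=f$, where $f=-v_z(0,t)v_z$ is bounded. Its odd extension has $C^{1,1}$ initial data. Hence $v_z$, and therefore $f$, is Hölder continuous for $z\ge0$ near the corner. The odd extension of $f$ is a Hölder function plus $f(0,t)\operatorname{sgn}z$. The heat potentials of both terms have bounded second derivatives in $z$, so $Z$ is bounded.

The maximum principle for bounded solutions, which allows a discontinuity at one corner, gives $Z\ge0$. This is the asserted convexity. A nonnegative convex function that vanishes at its right endpoint is nonincreasing. ∎

### B. Triggering Conditions for Braking

Let $U_\theta$ equal $-a$ on $[0,\theta)$ and $b$ afterwards, and let $y_\theta$ be its wall temperature. Call $\theta$ *recoverable* if $y_\theta(t)>0$ for all $t>0$. We define two event times:

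$$t_1=\inf\{\theta\ge0:\theta\text{ is not recoverable}\},\qquad t_2=\inf\{t>0:y_{t_1}(t)=0\}.$$

The first event occurs when the wall temperature predicted under full forward voltage first touches the melting point. The second occurs when the actual wall temperature does so. The *braking maneuver* is

$$U^*=-a\ \text{ on }[0,t_1),\qquad U^*=b\ \text{ on }[t_1,t_2),\qquad u^*(0,t)=0\ \text{ for }t\ge t_2.\tag{13}$$

In the last phase, $q^*=-u_x^*(0,\cdot)$ and $U^*=\dot q^*$. Stars denote quantities along (13). The *stopping position* is

$$s_{\rm b}=\sqrt{2M^*(t_2)}=\Big(s^*(t_2)^2+2\int_0^{s^*(t_2)}xu^*(x,t_2)\,dx\Big)^{1/2}.\tag{14}$$

We must show that the actuator can realize the last phase.

**Lemma 4.** *Under Assumptions 1 and 2, we have $0<t_1<t_2<\infty$, and $q^*$ is continuous. On $(t_2,\infty)$, $q^*$ is nonpositive, and $U^*$ is smooth and nonincreasing with $U^*(t_2^+)=b$ and limit zero. The maneuver reaches $s_{\rm b}$, and*

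$$|q^*(t)|+|U^*(t)|+|E^*(t)-s_{\rm b}|\le Ce^{-\lambda t},\qquad\lambda=\pi^2/s_{\rm b}^2.\tag{15}$$

*Proof.* We first show that the recoverable times form an open subset of $[0,\infty)$. Let $\theta_0$ be recoverable. Choose $\bar t$ so large that the flux under $U_\theta$ is positive after $\bar t$ for all $\theta$ near $\theta_0$.

Set $\delta=0$ if $u_0(0)>0$, and $\delta=q_0/(2a)$ otherwise. In the second case, Lemma 1 and (5) give $y_\theta>0$ on $(0,\delta]$. By continuous dependence, $y_\theta>0$ on $[\delta,\bar t]$ for $\theta$ near $\theta_0$. By (5), no first zero occurs after $\bar t$. This proves openness.

Assumption 2 now gives $t_1>0$. A recoverable $\theta$ has positive energy $E(0)+q_0\theta-a\theta^2/2$, so $t_1<\infty$. By continuous dependence $y_{t_1}\ge0$, so $U_{t_1}$ is safe. By openness, $t_1$ is not recoverable. Hence $t_2$ is finite, and $t_2\ge t_1$ because all earlier times are recoverable.

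Since $t_2$ is a minimum of the $C^1$ function $y_{t_1}$, we have $u^*(0,t_2)=u^*_{xx}(0,t_2)=0$. Therefore

$$u^*(x,t_2)=-q^*(t_2^-)\,x-\tfrac16U^*(t_2^-)\,x^3+O(x^4).\tag{16}$$

By Lemma 3, $u^*/x$ is nonincreasing, so $U^*(t_2^-)\ge0$. This excludes $t_2=t_1$ and gives $U^*(t_2^-)=b$.

By (16), the odd extension of $u^*(\cdot,t_2)$ is $C^3$ near the wall. After $t_2$ it evolves by the heat equation, so $u^*_x$ and $u^*_{xxx}$ are continuous there up to $t=t_2$. Thus $q^*$ is continuous and $U^*(t_2^+)=b$. For $t>t_2$ the odd extension is smooth, and

$$\frac{u^*(x,t)}x=-q^*(t)-\frac{U^*(t)}6x^2-\frac{\dot U^*(t)}{120}x^4+O(x^6).$$

By Lemma 3, the left side is nonnegative, nonincreasing, and convex in $x^2$. These three properties give $q^*\le0$, $U^*\ge0$, and $\dot U^*\le0$, respectively. In particular, $U^*$ obeys the voltage limits.

By (7), $M^*=s_{\rm b}^2/2$ after $t_2$, so $s^*\le s_{\rm b}$. The inequality is strict at $t_2$, because (16) is not identically zero. The maximum principle gives

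$$0\le u^*(x,t)\le Ce^{-\lambda t}\sin(\pi x/s_{\rm b}),\qquad t\ge t_2.$$

Hence $s^*\to s_{\rm b}$, and the bounds on $q^*$ and $E^*$ follow. Finally, monotonicity gives $U^*(t)\le q^*(t)-q^*(t-1)\le|q^*(t-1)|$ for $t\ge t_2+1$. ∎

## IV. Optimality Analysis and Main Results

### A. Exact Safety Condition

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every safe input of (1)–(4) satisfies*

$$s(t)\ge s^*(t),\qquad E(t)\ge E^*(t)\qquad\text{for all }t\ge0.$$

*Consequently, the constraints $u\ge0$ and $s\le s_{\rm r}$ can be maintained for all time if and only if $s_{\rm r}\ge s_{\rm b}$. Up to null sets, (13) is the only input that reaches $s_{\rm b}$. In particular, $s_{\rm b}<s_+$ when $q_0\ge0$.*

*Proof.* Let $d=e-e^*$ and $D=E-E^*$. Then $D(0)=\dot D(0)=0$ and $\ddot D=U-U^*$. By the voltage limits, $D$ is convex and nonnegative on $[0,t_1]$, and concave on $[t_1,t_2]$.

Suppose that $D$ is negative somewhere. Take an interval $[0,t']$ with $t'>t_2$ on which its minimum is negative. By concavity, this minimum is attained at some $\bar t\ge t_2$.

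By (10), the minimum of $d$ over $[0,s_0]\times[0,\bar t]$ is attained at $(0,\bar t)$. On this rectangle $d$ solves the heat equation with zero initial data. The strong maximum principle and Hopf's lemma give $d_x(0,\bar t)>0$. This means $y(\bar t)<y^*(\bar t)=0$, contradicting safety.

Thus $D\ge0$, and (10) gives $d\ge0$. Since $e^*(\cdot,t)$ is positive on $[0,s^*(t))$, we obtain $s\ge s^*$. The condition on $s_{\rm r}$ follows because $s^*$ increases to $s_{\rm b}$.

Now let the input reach $s_{\rm r}$, and set $\mu=(s_{\rm r}^2-s_{\rm b}^2)/2$. After $t_2$, the nonnegative function $M-M^*$ has derivative $y\ge0$ and limit $\mu$. Hence

$$\int_0^\infty|d(x,t)|\,dx\le\mu\quad(t\ge t_2),\qquad\int_{t_2}^\infty y\,dt\le\mu.\tag{17}$$

If $\mu=0$, then $D=0$ after $t_2$, so $D(t_2)=\dot D(t_2)=0$. Concavity gives $D\le0$ on $[t_1,t_2]$, and convexity then gives $D\le0$ on $[0,t_1]$. Thus $D\equiv0$, which proves uniqueness. The input attaining (8) takes only the values $-a$ and $0$, so it differs from (13). ∎

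Among states satisfying our assumptions, $s_{\rm r}-s_{\rm b}$ is therefore an exact barrier function. It is evaluated by solving the plant over a finite horizon, with a search over the single parameter $\theta$.

**Remark.** Condition (6) was used only to show that $t_2\ne t_1$ and to bound $U^*$ in the last phase. Without (6), the proof of $s\ge s^*$ is unchanged. The lower bound $s_{\rm b}$ is then still attained whenever the last phase respects the voltage limits.

### B. Minimal Number of Events

A *ZOH input* is piecewise constant, with finitely many jumps, or *updates*, in each bounded interval. Every Zeno-free triggering mechanism with ZOH produces such an input. Let $N(s_{\rm r})$ be the least total number of updates among the ZOH inputs that reach $s_{\rm r}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. A ZOH input reaching $s_{\rm r}$ exists if and only if $s_{\rm r}>s_{\rm b}$. In that case finitely many updates suffice, with exponential convergence. There are constants $c,C>0$, depending on the initial state and on $a,b$, such that*

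$$c\,\varepsilon^{-2/5}\le N(s_{\rm b}+\varepsilon)\le C\,\varepsilon^{-2/5}$$

*for all sufficiently small $\varepsilon>0$. Moreover, a ZOH input with minimum dwell-time $\tau_{\rm d}$ can reach $s_{\rm r}$ only if $s_{\rm r}-s_{\rm b}\ge c\min\{\tau_{\rm d},1\}^{5/2}$.*

*Proof.* We keep the notation $d=e-e^*$ and $D=E-E^*$.

**Step 1: Lower bound.** By Lemma 4, there is a compact interval $I\subset(t_2,\infty)$ on which $\dot U^*\le-c_0<0$. Consider a ZOH input that reaches $s_{\rm r}$ and has $n$ updates in $I$.

Let $\chi(x)$ be a smooth cutoff, equal to one for $x\le s_0/3$ and to zero for $x\ge2s_0/3$. Test the heat equation for $d$ against $\chi(x)\Gamma(x,t-\tau)$ on $t_2<\tau<t$. Since $-d_x(0,\tau)=y(\tau)$ there, we obtain

$$D(t)=\int_{t_2}^t\frac{y(\tau)\,d\tau}{\sqrt{\pi(t-\tau)}}+F(t),\tag{18}$$

$$F(t)=2\int_0^\infty\chi\,\Gamma(x,t-t_2)\,d(x,t_2)\,dx+2\int_{t_2}^t\!\int_0^\infty(2\chi'\Gamma_x+\chi''\Gamma)(x,t-\tau)\,d(x,\tau)\,dx\,d\tau.$$

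The second kernel is supported away from $x=0$, so it is smooth and vanishes to all orders at $\tau=t$. By (17), $|F'''|\le C\mu$ on $I$.

Divide $I$ into $2(n+1)$ intervals of equal length $\ell$. At least half of them have no update in their interior. Denote these by $(\xi_i,\xi_i+\ell)$. On each of them, $D'''=-\dot U^*\ge c_0$.

Fix a nonnegative $\phi_0\in C_c^\infty(0,1)$ with integral one, and set $\phi(t)=\sum_i\phi_0((t-\xi_i)/\ell)$. By (18),

$$\frac{c_0|I|}2\le-\int D\phi'''\,dt=\int F'''\phi\,dt-\ell^{-5/2}\int_{t_2}^\infty y(\tau)\sum_i\Psi\Big(\frac{\tau-\xi_i}\ell\Big)d\tau,$$

where $\Psi(z)=\int_z^\infty\phi_0'''(t)\,(\pi(t-z))^{-1/2}dt$.

The function $\Psi$ is bounded and vanishes for $z\ge1$. Three integrations by parts show that it is $O(|z|^{-7/2})$ as $z\to-\infty$. The sum over $i$ is therefore bounded uniformly in $\tau$ and $n$. By (17), $c_0|I|/2\le C\mu(1+\ell^{-5/2})$, and hence

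$$s_{\rm r}-s_{\rm b}\ge c\,(n+1)^{-5/2}.$$

This excludes $s_{\rm r}=s_{\rm b}$ and gives the lower bound on $N$. The dwell-time bound follows from $n\le1+|I|/\tau_{\rm d}$.

**Step 2: ZOH approximation of the last phase.** Let $\gamma=\lambda/4<\nu$ and $\omega(t)=e^{-\gamma(t-t_2)}$. For a new small parameter $\ell>0$, define $t_{\rm f}$ by $\omega(t_{\rm f})=\ell$.

By (15) and the monotonicity of $U^*$, the function $\omega+\omega^{-3}|\dot U^*|$ is integrable on $(t_2,\infty)$. Divide $[t_2,t_{\rm f}]$ into $O(1/\ell)$ cells $[\xi_j,\xi_{j+1}]$ on each of which its integral is at most $\ell$. The length $\Delta_j$ of a cell and the drop $\delta_j$ of $U^*$ across it satisfy

$$\Delta_j\le\ell/\omega(\xi_{j+1})\le1,\qquad\delta_j\le\ell\,\omega(\xi_j)^3.$$

In particular, $\omega$ varies by at most a factor $e^\gamma$ on a cell.

On each cell, replace $v=U^*-U^*(\xi_{j+1})$ by the rectangular pulse that starts at $\xi_j$ and has the same integral and first moment. Its width is at most $\Delta_j$, because $v$ is nonincreasing. Its height is at most $\delta_j$, because $0\le v\le\delta_j$ places the centroid at distance at least $\int v/(2\delta_j)$ from $\xi_j$.

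Adding back $U^*(\xi_{j+1})$ defines a step function $\hat U$ with values in $[0,b]$ and at most two steps per cell. Set $\hat U=U^*$ before $t_2$. The functions

$$r(t)=\int_0^t(\hat U-U^*)\,d\tau,\qquad R(t)=\int_0^tr\,d\tau$$

vanish before $t_2$ and at all cell endpoints. On a cell, $|r|\le\delta_j\Delta_j$ and $|R|\le\delta_j\Delta_j^2$. Therefore

$$|r|\le C_1\ell^2\omega,\qquad|R|\le C_1\ell^3\omega.\tag{19}$$

**Step 3: Safety margin.** Let $\eta=A\ell^{5/2}$, where $A\ge1$ is fixed below and $\ell$ is then taken small. Define a continuous piecewise linear function $m$ as follows:

- it vanishes until $t_1-\eta/(a+b)>0$ and rises linearly to one at $t_1$;
- it equals one on $[t_1,t_2]$;
- it interpolates $\omega$ at the cell endpoints on $[t_2,t_{\rm f}]$.

On the last interval, $\omega\le m\le e^\gamma\omega$ and $-\gamma\le\dot m\le0$.

Apply $U=\hat U+\eta\dot m$ on $[0,t_{\rm f}]$. Before $t_2$, this only advances the first switch. After $t_2$, its values lie in $[-\gamma\eta,b]\subset[-a,b]$. It has $O(1/\ell)$ updates, and $\dot D=r+\eta m$.

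We show that $y$ has no first zero in $(0,t_{\rm f}]$. Initially $y=y^*$, and Lemma 2 applies up to any first zero. On $[0,t_2]$, $D$ is nondecreasing, so $G\le D$ by (10). Then (11) gives $y\ge y^*+\eta K*m>0$ on $(0,t_2]$.

For $t\ge t_2$, we estimate the terms of (11) with constants independent of $A$ and $\ell$. Since $m\ge\omega(t)$ on $[t_1,t]$,

$$(K*m)(t)\ge c_1\omega(t),\qquad c_1=\int_0^{t_2-t_1}K\,d\tau>0.$$

Next, extend $r$ and $R$ by zero to negative times and integrate by parts:

$$(K*r)(t)=\int_0^\ell K(\tau)r(t-\tau)\,d\tau+K(\ell)R(t-\ell)+\int_\ell^\infty\dot K(\tau)R(t-\tau)\,d\tau.$$

By (12) and (19), each term is at most $C\ell^{5/2}\omega(t)$ in absolute value.

Finally, take $\ell$ so small that $\eta\ge\gamma C_1\ell^3$. For $t_2\le\tau\le t$,

$$D(\tau)-D(t)\le C_1\ell^3\big(\omega(\tau)+\omega(t)\big)-\frac\eta\gamma\big(\omega(\tau)-\omega(t)\big)\le2C_1\ell^3\omega(t).$$

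By (10), $G-D\le2C_1\ell^3\omega$, so $J*(D-G)\ge-C\ell^3\omega$. Combining the three estimates gives

$$y(t)\ge(c_1A-C_2)\,\ell^{5/2}\omega(t).$$

Fix $A>C_2/c_1$. Then no first zero occurs.

**Step 4: Reaching the setpoint.** By (15), $q(t_{\rm f})=q^*(t_{\rm f})+\eta\ell=A\ell^{7/2}+O(\ell^4)$, which is positive for small $\ell$. Also,

$$E(t_{\rm f})=E^*(t_{\rm f})+\eta\int_0^{t_{\rm f}}m\,dt\le s_{\rm b}+C\ell^{5/2}.$$

Apply $U=-a$ until $q=0$. The energy is then at most $s_{\rm b}+C_3\ell^{5/2}$.

Given $s_{\rm r}=s_{\rm b}+\varepsilon$, take $\ell=\min\{\ell_0,(\varepsilon/C_3)^{2/5}\}$, where $\ell_0$ meets the smallness conditions above. Supply the missing energy by one nonnegative triangular flux pulse, and then set $U=0$. This last part is safe by Lemma 1, and the state converges exponentially to the equilibrium at $s_{\rm r}$. The total number of updates is $O(1/\ell)$. ∎

## V. Stopping Position at High Heat Flux

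For a large initial flux, sensible heat dominates latent heat during the first two phases, and the maneuver becomes explicit.

**Theorem 3.** *Fix $a,b>0$ and $(u_0,s_0)$ satisfying Assumption 1. Let $\kappa=(a+b)/a$ and $\zeta=2\sin\big(\tfrac13\arcsin\tfrac1\kappa\big)$. On the half-line, as $q_0\to\infty$,*

$$s_{\rm b}\sim C_\kappa\,\frac{q_0^{5/4}}{a^{3/4}},\qquad C_\kappa^2=\frac{16\,(4-5\kappa\zeta+\kappa\zeta^5)}{15\sqrt\pi\,(2-2\kappa\zeta)^{5/2}}>0.$$

*Proof.* Set $\bar t=q_0/a$. Positivity of the energy gives $t_1\le C\bar t$. By (5), $q_0-at_1+b(t_2-t_1)\le0$. Hence $\bar t\le t_1<t_2\le C'\bar t$.

Apply (9) at $x=0$ to the safe input $U_{t_1}$. The second term is at most $\max u_0$. Since $2\Gamma(z,t)\le1/z$, the third is at most $\log(s(t)/s_0)$ in absolute value. When $t/\bar t$ is bounded, $s\le E=O(q_0^2)$. Evaluating the first term, we obtain, uniformly for bounded $\tau$,

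$$y_{t_1}(\bar t\tau)=q_0\sqrt{\bar t}\;Y(\tau;t_1/\bar t)+O(\log q_0),\tag{20}$$

$$Y(\tau;\tau_1)=\frac2{3\sqrt\pi}\Big(3\tau^{1/2}-2\tau^{3/2}+2\kappa(\tau-\tau_1)_+^{3/2}\Big).$$

Let $(\tau_1,\tau_2)$ be any subsequential limit of $(t_1,t_2)/\bar t$. By (20), $Y(\cdot;\tau_1)$ is nonnegative on $(0,\infty)$ and vanishes at $\tau_2\ge\tau_1\ge1$. Its derivative therefore vanishes there too. With $z=\sqrt{1-\tau_1/\tau_2}$, these two conditions read

$$3/\tau_2=2-2\kappa z^3,\qquad1/\tau_2=2-2\kappa z.$$

Thus $3z-z^3=2/\kappa$, whose only root in $[0,1]$ is $\zeta$. The limit is therefore unique, with $\tau_2=(2-2\kappa\zeta)^{-1}$ and $\tau_1=(1-\zeta^2)\tau_2$.

By (7), (14), and (20),

$$s_{\rm b}^2=2M(0)+2\int_0^{t_2}y^*\,dt\sim2q_0\bar t^{\,3/2}\int_0^{\tau_2}Y\,d\tau.$$

The last integral equals $\frac8{15\sqrt\pi}\tau_2^{5/2}(4-5\kappa\zeta+\kappa\zeta^5)$. It is positive because $Y$ is nonnegative and not identically zero. ∎

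For a symmetric actuator, $a=b$, we have $\zeta=2\sin10^\circ$. To leading order,

$$t_1\approx1.440\,\frac{q_0}a,\qquad t_2\approx1.637\,\frac{q_0}a,\qquad s_{\rm b}\approx1.053\,\frac{q_0^{5/4}}{a^{3/4}}.$$

By (8), the ratio $s_+/s_{\rm b}$ grows like $q_0^{3/4}$. Under a voltage limit, the CBF condition $q\ge0$ can therefore lengthen the stopping distance by an arbitrarily large factor, whatever gains and trigger are used.

## VI. Conclusion

We have found the exact stopping position of the Stefan system with a voltage-limited integrator, for states that satisfy an invariant convexity condition and a recovery condition. One maneuver minimizes the interface position at every time. Its limit cannot be reached by a Zeno-free ZOH input, and stopping a distance $\varepsilon$ beyond it takes on the order of $\varepsilon^{-2/5}$ updates.

The inputs constructed here are computed from the model and the initial state, and their robustness has not been addressed. Other open problems are the exact stopping position for profiles violating (6), and actuators of higher order, for which the concavity argument of Theorem 1 is unavailable.

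## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, pp. 3861–3876, 2017.

[2] T. Gurriet, M. Mote, A. D. Ames, and E. Feron, "An online approach to active set invariance," *IEEE Conf. Decision and Control*, 2018.

[3] J. Breeden and D. Panagou, "High relative degree control barrier functions under input constraints," *IEEE Conf. Decision and Control*, 2021.

[4] S. Koga, M. Diagne, and M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Trans. Autom. Control*, vol. 64, pp. 510–525, 2019.

[5] S. Koga and M. Krstic, "Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics," *IEEE Trans. Autom. Control*, vol. 68, pp. 7195–7208, 2023.

[6] S. Koga and M. Krstic, "Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping," arXiv:2510.06571, 2025.

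[7] S. Koga and M. Krstic, "Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics," arXiv:2605.25084, 2026.

[8] S. Koga, I. Karafyllis, and M. Krstic, "Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design," *Automatica*, vol. 127, 109538, 2021.

[9] B. Rathnayake and M. Diagne, "Observer-based event-triggered boundary control of the one-phase Stefan problem," arXiv:2210.00412, 2022.

[10] S. Koga, C. Demir, and M. Krstic, "Event-triggered safe stabilizing boundary control for the Stefan PDE system with actuator dynamics," *American Control Conf.*, pp. 1794–1799, 2023; arXiv:2210.01454.

[11] M. Hinze and S. Ziegenbalg, "Optimal control of the free boundary in a two-phase Stefan problem," *J. Comput. Phys.*, vol. 223, pp. 657–684, 2007.

[12] P. Srisuma, G. Barbastathis, and R. D. Braatz, "Simulation-based approach for fast optimal control of a Stefan problem with application to cell therapy," *Automatica*, vol. 179, 112398, 2025.

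[13] N. Kenmochi, "Asymptotic behavior of solutions to a Stefan problem with obstacles on the fixed boundary," *Hiroshima Math. J.*, vol. 14, pp. 1–13, 1984.

[14] J. L. Vázquez, "Asymptotic behaviour and propagation properties of the one-dimensional flow of gas in a porous medium," *Trans. Amer. Math. Soc.*, vol. 277, pp. 507–527, 1983.

[15] A. Friedman, *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[16] A. Fasano and M. Primicerio, "General free-boundary problems for the heat equation, I," *J. Math. Anal. Appl.*, vol. 57, pp. 694–723, 1977.

[17] D. G. Schaeffer, "A new proof of the infinite differentiability of the free boundary in the Stefan problem," *J. Differential Equations*, vol. 20, pp. 266–269, 1976.
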